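# Optimal differentially private measurements of non-commuting observables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical statistic is made differentially private by adding noise proportional to its sensitivity. We determine what replaces this rule when the statistic is a quantum observable, measured on one copy of a possibly entangled state. We work with the $(\Xi,\tau)$-neighbouring states of Angrisani, Doosti and Kashefi, and show that their guarantees for noisy measurements fail in the generality stated. We then give mechanisms that are private for every observable. They are calibrated to a Lipschitz constant $L$, which can be exponentially smaller than the sensitivity used before. In the worst case, the optimal error of an $(\varepsilon,\delta)$-private measurement with failure probability $\beta$ is
$$\Theta\!\left(\frac{L}{\varepsilon\sqrt\beta+\sqrt{\varepsilon\delta}+\delta/\tau}\right).$$
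Classical post-processing attains it, and the lower bound holds for all measurements. Under pure privacy on $n$ qubits, the optimal root mean squared error is $\Theta(Ln^{1/3}\varepsilon^{-2/3})$, although classically it does not grow with $n$. For local observables we recover exponential tails without assuming commutativity. Finally, local noise protects $k$ qubits of an entangled state at the rate of advanced composition.

## 1 Introduction

Differential privacy (DP) asks that neighbouring inputs produce almost the same output distribution. Its basic tool is the Laplace mechanism [1]. If a statistic changes by at most $L$ between neighbours, it can be released under $\varepsilon$-DP with error $L\varepsilon^{-1}\log(1/\beta)$, except with probability $\beta$. Under $(\varepsilon,\delta)$-DP the error can be bounded by $O(L\varepsilon^{-1}\log(1/\delta))$ with certainty [2].

For quantum inputs, neighbours have been defined by trace distance [3, 4] and by operations on one register [5]. The second notion is closely tied to the quantum Lipschitz constant [6]. Aaronson and Rothblum [5] analysed the Laplace mechanism for the Hamming weight. Angrisani, Doosti and Kashefi [7] unified the two notions: their neighbours agree outside a set of qubits from a family $\Xi$, and are within trace distance $\tau$. Their main theorems assert that a measurement can be privatised by local quantum noise (Theorem 6.1), or by classical noise calibrated to the Pauli coefficients of the observable (Theorem 6.2).

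Recent work has concentrated on channels and on many-copy estimation. Expectation values under local privacy are studied in [8]. Alabi and Nuradha [9] prove advanced composition for product inputs. Li, Guan and Ying [10] characterise pure privacy in the presence of a reference system. Guan and Qin [11] study the privacy profiles of product channels when one qubit of an entangled input changes. To our knowledge, the error needed to measure a general observable privately has not been determined.

### 1.1 Motivation: calibrating noise without commutativity

Write an observable as $O=K+V$, where $K$ ignores the qubits on which two neighbours differ and $V$ is small. If $K$ and $V$ commute, the outcome of $O$ is within $\|V\|$ of the outcome of $K$, and the classical analysis applies. Otherwise, a local change can move the outcome by a large amount $t$ with probability of order $(\|V\|/t)^2$. Laplace and Gaussian noise cannot hide these rare jumps. We ask which noise can, and whether a cleverer measurement could avoid them.

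### 1.2 Overview of main results

- **Optimal tradeoff for arbitrary observables.** Let $\Gamma=\varepsilon\sqrt\beta+\sqrt{\varepsilon\delta}+\delta/\tau$ and $\varepsilon\le1$. Every observable can be measured privately with error $17L/\Gamma$. For $\beta$ and $\delta/\tau$ below fixed constants, no measurement does better in the worst case, up to a universal factor (Theorem 6.1). This is our main result. It corrects the post-processing theorem of [7], covers all observables, and uses a smaller sensitivity.
- **A cost that grows with the system.** Under pure privacy the optimal root mean squared error is $\Theta(Ln^{1/3}\varepsilon^{-2/3})$ (Theorem 6.2).
- **Exponential tails for local observables.** Hyperbolic secant noise attains the Laplace error claimed in [7] for $\tau=1$, up to a constant, for all observables of bounded locality and all $\varepsilon\le1$, when $\Xi$ covers the qubits (Theorem 4.3).
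- **Tighter privacy for local noise.** If neighbours differ on $k$ qubits, local noise obeys the advanced composition bound against all measurements (Theorem 5.1). There are noise levels at which this gives $\varepsilon=O(1)$, while the bound stated in [7] for general inputs needs $\varepsilon=\Omega(k)$.

### 1.3 Organisation of the paper

Section 2 fixes the definitions, and Section 3 gives counterexamples to the earlier guarantees. Sections 4 and 5 treat classical and quantum noise. Section 6 contains the lower bounds. Two technical lemmas are proved in the appendices.

## 2 Background

### 2.1 Notation

Logarithms are natural and $x_+=\max\{x,0\}$. We write $\|\cdot\|$ for the operator or vector norm, $\|\cdot\|_1$ for the trace norm, and $\|\cdot\|_2$ for the Hilbert–Schmidt or $L^2$ norm. The Fourier transform is $\hat h(s)=\int h(x)e^{-isx}dx$. For Hermitian $A,B$, Duhamel's formula gives
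$$\|e^{iA}-e^{iB}\|\le\|A-B\|.\tag{1}$$

### 2.2 Privacy, sensitivity and accuracy

Let $\Xi$ be a family of subsets of $[n]$ and $0<\tau\le1$. Following [7], two $n$-qubit states are *$(\Xi,\tau)$-neighbouring* if $\frac12\|\rho-\sigma\|_1\le\tau$ and $\mathrm{Tr}_I\rho=\mathrm{Tr}_I\sigma$ for some $I\in\Xi$. We write $\Xi_1$ for the family of singletons.

A channel or measurement $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if
$$\mathrm{Tr}[F\mathcal A(\rho)]\le e^\varepsilon\,\mathrm{Tr}[F\mathcal A(\sigma)]+\delta$$
for all neighbours and all $0\le F\le\mathbb 1$. For a measurement, $F$ ranges over events. The case $\delta=0$ is called pure privacy, or $\varepsilon$-DP.

**Definition 2.1 (Sensitivities).** For an observable with Pauli expansion $O=\sum_Pc_PP$, let
$$L=L_\Xi(O)=2\max_{I\in\Xi}\min_K\|O-K\|,\qquad \Delta=\Delta_\Xi(O)=2\max_{I\in\Xi}\sum_{P\text{ non-trivial on }I}|c_P|,$$
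where $K$ ranges over Hermitian operators acting trivially on $I$.

The quantity $\Delta$ is the sensitivity used in [7], and $L_{\Xi_1}$ is the Lipschitz constant of [6]. Taking $K$ to be the sum of the terms trivial on $I$ shows that $L\le\Delta$. The gap can be exponential: $Z\otimes\big((X+Z)/\sqrt2\big)^{\otimes(n-1)}$ has $L\le2$ and $\Delta=2^{(n+1)/2}$. We assume $L>0$.

**Definition 2.2 (Accuracy).** A measurement with real outcomes is *$(\alpha,\beta)$-accurate* for $O$ if, on each eigenvector of $O$, its outcome is within $\alpha$ of the eigenvalue with probability at least $1-\beta$.

Our lower bounds use only accuracy on eigenvectors. The mechanisms of Section 4 give more: they measure $O$ exactly and add independent noise, so they approximate the ideal outcome on every input.

**Lemma 2.1.** Let $f$ be a probability density. Suppose that for each $I\in\Xi$ there is a Hermitian $K$, trivial on $I$, with
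$$e^{-\varepsilon/2}f(y-K)\le f(y-O)\le e^{\varepsilon/2}f(y-K)\qquad\text{for all }y\in\mathbb R.$$
Then measuring $O$ and adding noise of density $f$ is $\varepsilon$-DP.

*Proof.* The output density on input $\rho$ is $\mathrm{Tr}[f(y-O)\rho]$. If $\rho$ and $\sigma$ agree outside $I$, then $\mathrm{Tr}[f(y-K)\rho]=\mathrm{Tr}[f(y-K)\sigma]$. Apply the upper bound to $\rho$ and the lower bound to $\sigma$. ∎

Operator certificates of this kind also appear in [11].

## 3 Limits of the earlier guarantees

We refer to the July 2023 version of [7]. Its Theorem 6.2 asserts, for any observable, that Laplace noise of scale $b$ gives pure privacy with $e^\varepsilon=1+\tau(e^{\Delta/b}-1)$. For $\tau=1$, it also asserts that Gaussian noise of variance $2\log(1.25/\delta)\Delta^2/\varepsilon^2$ gives $(\varepsilon,\delta)$-DP.

Its Theorem 6.1 concerns the channel $\mathcal N(\cdot)=p\,\mathbb 1/2+(1-p)\mathcal M(\cdot)$, where $\mathcal M$ is any qubit channel. With $k=\max_{I\in\Xi}|I|$, it asserts that measuring a sum of commuting Pauli operators after $\mathcal N^{\otimes n}$ is $(\varepsilon,\delta)$-DP with
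$$\delta=\big((1-p^k)\tau-(e^\varepsilon-1)(p/2)^k\big)_+.\tag{2}$$

**Proposition 3.1.** (a) For $\tau=1$, the Laplace and Gaussian assertions fail on two qubits. (b) For every $\tau<1$, the Laplace assertion and (2) fail for $O=\sum_iZ_i$ and $\Xi=\Xi_1$ when $n$ is large.

*Proof.* (a) Take $\Xi=\{\{1\}\}$ and $O=tZ_2+Z_1X_2$. Then $\Delta=2$ and the eigenvalues are $\pm\lambda$, where $\lambda=\sqrt{1+t^2}$. Let $(tZ+X)|\phi\rangle=-\lambda|\phi\rangle$. On $|0\rangle|\phi\rangle$ the outcome is always $-\lambda$. On its neighbour $|1\rangle|\phi\rangle$ the mean is $(1-t^2)/\lambda$, so the outcome $+\lambda$ has probability $\lambda^{-2}$. For symmetric continuous noise $\zeta$, privacy of the event "the output is positive" requires
$$\frac1{2\lambda^2}\le e^\varepsilon\Pr[\zeta>\lambda]+\delta.\tag{3}$$
For Laplace noise and $\delta=0$, this fails as $\lambda\to\infty$. For the stated Gaussian noise, it fails with $\lambda=1/(2\sqrt\delta)$ as $\delta\to0$.

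(b) Consider the neighbours
$$\rho=(1-\tau)|1^n\rangle\langle1^n|+\tau|0^n\rangle\langle0^n|,\qquad\sigma=(1-\tau)|1^n\rangle\langle1^n|+\tau|10^{n-1}\rangle\langle10^{n-1}|.$$
With Laplace noise, the ratio of the output densities at $y=n$ tends to $e^{2/b}>1+\tau(e^{2/b}-1)$. With $\mathcal M$ the identity and $0<p<1$, the ratio of the probabilities of the outcome $n$ tends to $1+2(1-p)/p$. But (2) would bound it by $1+2\tau(1-p)/p$. ∎

Two steps in [7] are responsible. The parts of $O$ are measured one after the other, which requires them to commute. Also, conditioning on an outcome is assumed not to increase the trace distance. The post-processing theorem remains valid for commuting Pauli terms when $\tau=1$, and for $\Xi=\{[n]\}$.

## 4 Differential privacy for arbitrary observables

Throughout this section $\Xi$, $\tau$ and $\varepsilon>0$ are arbitrary.

### 4.1 Pure privacy via heavy tails

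Inequality (3) calls for polynomial tails. Cauchy noise, used classically with smooth sensitivity [12], has them, but its error scales as $1/\beta$. We mix a small amount of it into a compactly supported bump. For $0<\beta\le1$, let
$$g(x)=\big((1-x^2)_+\big)^2,\qquad f_\beta(x)=\frac1{C_\beta}\left(g(x)^2+\frac{\beta}{2(1+x^2)}\right),\qquad C_\beta=\frac{256}{315}+\frac{\pi\beta}2.$$
Then $f_\beta$ is a probability density.

**Theorem 4.1 (Pure private measurement).** Let $O$ be any observable and $\alpha=13L/(\varepsilon\sqrt\beta)$. Measure $O$ and add $\alpha\zeta$, where $\zeta$ has density $f_\beta$. This mechanism is $\varepsilon$-DP and $(\alpha,\beta)$-accurate.

*Proof.* Accuracy holds because $\Pr[|\zeta|>1]=\pi\beta/(4C_\beta)<\beta$.

Let $A,B$ be Hermitian with $\|A-B\|\le v$, and let $h(x)=(x+i)g(x)$. Lemma A.1 gives $\|h(A)-h(B)\|\le3.5v$. We have the identities
$$g(A)-g(B)=\big[h(A)-h(B)-g(A)(A-B)\big](B+i)^{-1},$$
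$$(A+i)^{-1}-(B+i)^{-1}=\big[(A+i)^{-1}(B-A)\big](B+i)^{-1}.$$
The two brackets have norms at most $4.5v$ and $v$. Define
$$T_A\psi=g(A)\psi\oplus\sqrt{\beta/2}\,(A+i)^{-1}\psi,$$
so that $\|T_A\psi\|^2=C_\beta\langle\psi|f_\beta(A)|\psi\rangle$. Then
$$\|T_A\psi-T_B\psi\|\le v\sqrt{4.5^2+\tfrac12}\;\|(B+i)^{-1}\psi\|\le\frac{6.5v}{\sqrt\beta}\|T_B\psi\|.$$
Therefore $f_\beta(A)\le e^{13v/\sqrt\beta}f_\beta(B)$, and the same holds with $A$ and $B$ exchanged.

Given $I\in\Xi$, choose $K$ trivial on $I$ with $\|O-K\|\le L/2$. Take $A=(y-O)/\alpha$, $B=(y-K)/\alpha$ and $v=L/(2\alpha)$. Then $13v/\sqrt\beta=\varepsilon/2$, and Lemma 2.1 applies. ∎

### 4.2 Approximate privacy via bounded noise

For $\delta>0$ we use the density $u^2$, where
$$u(x)=\alpha^{-1/2}\cos\!\Big(\frac{\pi x}{2\alpha}\Big)\mathbf 1_{|x|\le\alpha}.$$
This noise has been used to minimise Fisher information in classical privacy [13], and to limit disturbance in shadow tomography [14]. The proof uses von Neumann's pointer model of measurement.

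**Theorem 4.2 (Private measurement with bounded error).** Let $O$ be any observable, $\alpha>0$ and $\theta=\pi L/(2\alpha)$. Measuring $O$ and adding noise of density $u^2$ is $(\alpha,0)$-accurate and $(\varepsilon,\delta)$-DP, with
$$\delta=\min\left\{\frac{\theta^2}{1-e^{-\varepsilon}},\ \tau\theta\right\}.$$

*Proof.* Accuracy is immediate. Let $\rho,\sigma$ be neighbours that agree outside $I$, and choose $K$ as above. For Hermitian $A$, define an isometry into vector-valued $L^2(\mathbb R)$ by $(W_A\psi)(y)=u(y-A)\psi$. The Fourier transform of $W_A\psi$ is $\hat u(s)e^{-isA}\psi$. By (1) and Plancherel's identity,
$$\|W_O-W_K\|\le\|u'\|_2\,\|O-K\|\le\theta/2.$$

Fix an event $S\subseteq\mathbb R$ and put $F_A=W_A^\dagger\mathbf 1_SW_A$. The probability of $S$ on input $\rho$ is $\mathrm{Tr}[F_O\rho]$, and $\mathrm{Tr}[F_K\rho]=\mathrm{Tr}[F_K\sigma]$. Since $\sqrt{\mathrm{Tr}[F_A\rho]}=\|\mathbf 1_SW_A\rho^{1/2}\|_2$, two triangle inequalities give
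$$\sqrt{\mathrm{Tr}[F_O\rho]}\le\sqrt{\mathrm{Tr}[F_O\sigma]}+\theta.$$
The first bound follows from $(a+\theta)^2\le e^\varepsilon a^2+\theta^2/(1-e^{-\varepsilon})$.

The trace distance between two pure states is at most the distance between their vectors, so $\|F_O-F_K\|\le\theta/2$. Hence
$$\mathrm{Tr}[F_O(\rho-\sigma)]=\mathrm{Tr}[(F_O-F_K)(\rho-\sigma)]\le\tau\theta,$$
which is the second bound. ∎

### 4.3 Exponential tails for local observables

We measure the non-commutativity of $O=\sum_Pc_PP$ by
$$\kappa=\max_{P:\,c_P\neq0}\ \sum_{Q:\,QP=-PQ}|c_Q|.$$
The next proof uses the standard commutator expansion in imaginary time, as in [15].

**Theorem 4.3 (Hyperbolic secant mechanism).** Let $b=\Delta/\varepsilon+\kappa$. Measuring $O$ and adding noise of density $1/(\pi b\cosh(x/b))$ is $\varepsilon$-DP. It is $(b\log(2/\beta),\beta)$-accurate for all $\beta\in(0,1]$.

*Proof.* The noise exceeds $tb$ in absolute value with probability at most $(4/\pi)e^{-t}$, which gives accuracy.

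Fix $I\in\Xi$. Let $K$ be the sum of the terms of $O$ that are trivial on $I$, and let $V=O-K$. A Pauli operator that anticommutes with a product of Pauli operators anticommutes with one of the factors. So the commutator of $K$ with a product of $j$ Pauli strings of $O$ is a combination of products of $j+1$ such strings, with total absolute weight at most $2j\kappa$. By induction, the $r$-fold commutator of $K$ with $V$ has norm at most $(\Delta/2)(2\kappa)^rr!$. Thus
$$\|e^{sK}Ve^{-sK}\|\le\frac{\Delta/2}{1-\kappa/b}=\frac{\varepsilon b}{2}\qquad\text{for }|s|\le\frac1{2b}.$$

The operator $G(s)=e^{sO}e^{-sK}$ satisfies $G'=G\,e^{sK}Ve^{-sK}$ and $(G^{-1})'=-e^{sK}Ve^{-sK}G^{-1}$. Grönwall's inequality gives $\|G\|,\|G^{-1}\|\le e^{\varepsilon/4}$ at $s=\pm1/(2b)$. Since $e^{2sO}=e^{sK}G^\dagger Ge^{sK}$, we obtain
$$e^{-\varepsilon/2}e^{\pm K/b}\le e^{\pm O/b}\le e^{\varepsilon/2}e^{\pm K/b}.$$
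Positive combinations give the same comparison between $\cosh((y-O)/b)$ and $\cosh((y-K)/b)$. Inversion reverses the operator order, so Lemma 2.1 applies. ∎

For commuting terms, $\kappa=0$ and the scale is the usual $\Delta/\varepsilon$. If each term acts on at most $q$ qubits and $\Xi$ covers $[n]$, then $\kappa\le q\Delta/2$, so $b\le\Delta(1/\varepsilon+q/2)$. By (3), noise with exponential tails cannot be calibrated to $\Delta$ alone.

## 5 Improved privacy for local noisy channels

We now replace (2) by a bound that holds for the noisy state itself, and hence for every later measurement.

**Theorem 5.1 (Local noise on entangled inputs).** Let $\mathcal N(\cdot)=p\,\mathbb 1/2+(1-p)\mathcal M(\cdot)$, where $0<p<1$ and $\mathcal M$ is any qubit channel. Let $k=\max_{I\in\Xi}|I|$ and $\varepsilon_0=\log\frac{4-3p}{p}$. For $0<\delta\le\tau$, the channel $\mathcal N^{\otimes n}$ is $(\varepsilon,\delta)$-DP with respect to $(\Xi,\tau)$-neighbouring states, where
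$$\varepsilon=\frac{k\varepsilon_0^2}{2}+\varepsilon_0\sqrt{2k\log(2\tau/\delta)}.$$

*Proof.* Let the neighbours $\rho,\sigma$ agree outside $I$, and enlarge $I$ to size $k$. Apply $\mathcal M$ to each qubit of $I$ and $\mathcal N$ to each other qubit. The resulting states $\rho',\sigma'$ agree outside $I$ and are within trace distance $\tau$.

To complete $\mathcal N^{\otimes n}$, it remains to apply a random Pauli operator $P$ on $I$. Its law $\mu$ is a product measure, with weight $1-3p/4$ on the identity and $p/4$ on each of $X,Y,Z$.

Fix $0\le F\le\mathbb 1$, and put $a_P=\mathrm{Tr}[FP\rho'P]$ and $b_P=\mathrm{Tr}[FP\sigma'P]$. These numbers are non-negative and $|a_P-b_P|\le\tau$. A uniformly random $P$ erases $I$, so $\sum_Pa_P=\sum_Pb_P$. For every $\lambda>0$,
$$\begin{aligned}\sum_P\mu(P)(a_P-e^\varepsilon b_P)&=\sum_P\big[(\mu(P)-\lambda)a_P+(\lambda-e^\varepsilon\mu(P))b_P\big]\\&\le\tau\sum_P(\mu(P)-\lambda)_++\tau\sum_P(\lambda-e^\varepsilon\mu(P))_+.\end{aligned}\tag{4}$$
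Indeed, the two coefficients in each bracket have non-positive sum. If one of them is positive, the bracket is at most that coefficient times $|a_P-b_P|$.

Let $\ell(P)=\log(4^k\mu(P))$ and $\varphi(s)=\log\mathbb E\,e^{s\ell(P)}$, with $P$ uniform. Then $\varphi(0)=\varphi(1)=0$. Moreover, $\varphi''(s)$ is the variance of a sum of $k$ independent terms, each with range $\varepsilon_0$. So $\varphi''\le v:=k\varepsilon_0^2/4$, and $\varphi(s)\le vs(s-1)/2$ outside $[0,1]$.

Set $s=\sqrt{2\log(2\tau/\delta)/v}$, so that $\varepsilon=2v(1+s)$. Take $c=v(s+\frac12)$ and $\lambda=4^{-k}e^c$. By Markov's inequality, the two sums in (4) are at most
$$\Pr_\mu[\ell>c]\le e^{\varphi(1+s)-sc}\le e^{-vs^2/2}$$
and
$$e^c\Pr_{\rm unif}[\ell<c-\varepsilon]\le e^{c+\varphi(-1-s)+(1+s)(c-\varepsilon)}\le e^{-vs^2/2},$$
respectively. Hence (4) is at most $2\tau e^{-vs^2/2}=\delta$. ∎

For example, fix $\tau$ and $\delta\le\tau/2$, and let $p=1-k^{-1/2}$. Then Theorem 5.1 gives $\varepsilon=O(1)$, while (2) needs $\varepsilon=\Omega(k)$. The bound has the form of classical advanced composition [16], and unlike [9] it does not require product inputs. Taking $\lambda=\max_P\mu(P)$ in (4) also gives pure $k\varepsilon_0$-DP. Pure privacy of depolarising noise is treated in [10], and we claim no novelty there.

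## 6 The cost of non-commutativity

We now show that no measurement improves on Theorems 4.1 and 4.2 by more than a constant in the worst case. The hard observables come from the following lemma, proved in Appendix B.

**Lemma 6.1 (Encoded observables).** Let $H_x$, for $x\in\{0,1\}^M$, be Hermitian operators on $\mathbb C^D$ with $\|H_x\|\le B$, where $B\ge1$. Suppose that $\|H_x-H_{x'}\|\le1$ whenever $x,x'$ differ in one bit. Then there are an observable $O$ on $M+O(B+\log D)$ qubits with $L_{\Xi_1}(O)\le1$, and an isometry $E$, such that
$$O(|x\rangle\otimes E\phi)=|x\rangle\otimes EH_x\phi\qquad\text{for all }x,\phi.$$

### 6.1 The optimal tradeoff

**Theorem 6.1 (Optimal private measurement).** Let $0<\varepsilon\le1$, $0<\tau\le1$, $0\le\beta\le1/100$ and $0\le\delta\le\tau/200$. Suppose that
$$\Gamma=\varepsilon\sqrt\beta+\sqrt{\varepsilon\delta}+\delta/\tau>0.$$

1. For all $n$, $\Xi$ and $O$, measuring $O$ and adding suitable noise is $(17L/\Gamma,\beta)$-accurate and $(\varepsilon,\delta)$-DP with respect to $(\Xi,\tau)$-neighbouring states.
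2. There is an observable $O$ on $\mathrm{poly}(1/\Gamma,1/\tau)$ qubits with $L_{\Xi_1}(O)\le1$ and the following property. Every measurement that is $(\alpha,\beta)$-accurate for $O$ and $(\varepsilon,\delta)$-DP with respect to $(\Xi_1,\tau)$-neighbouring states has $\alpha\ge1/(4\cdot10^4\,\Gamma)$.

For the lower bound, we rotate an eigenbasis slowly along a path of bit strings and place one eigenvector at each position. We then reverse their order by adjacent swaps. Each swap is a change of one qubit with small trace distance, so privacy limits its effect. Accuracy forces the total effect to be large.

*Proof.* For part 1, note that $1-e^{-\varepsilon}\ge0.63\varepsilon$. The best of the guarantees in Theorems 4.1 and 4.2 has error at most
$$L\min\left\{\frac{13}{\varepsilon\sqrt\beta},\ \frac2{\sqrt{\varepsilon\delta}},\ \frac{2\tau}\delta\right\}\le\frac{17L}\Gamma.$$
We prove part 2 in four steps.

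*Step 1: parameters.* Set
$$s=\min\Big\{1,\frac{10^3\Gamma}\varepsilon\Big\},\qquad m=\Big\lceil\frac s{10^4\Gamma}\Big\rceil,\qquad t=\frac m{2s},\qquad w=\min\Big\{1,\frac\tau{\sin(\pi s/2)}\Big\},$$
$$N=\Big\lceil\frac{3000(m+1)}{\tau s^2}\Big\rceil,\qquad\delta'=\frac{\delta+2/N}w.$$
We claim that
$$(m+1)\varepsilon\le2.1,\qquad\beta\le0.01s^2,\qquad(m+1)\delta'\le0.011s^2.\tag{5}$$
The first inequality follows from $m+1\le2+s/(10^4\Gamma)$. For the others there are two cases.

- If $s=1$, then $\beta\le0.01$ by hypothesis. Also $w=\tau$, so $(m+1)\delta/w\le0.01+10^{-4}$.
- If $s<1$, then $\Gamma=10^{-3}\varepsilon s$. So $\sqrt\beta\le10^{-3}s$ and $\delta/w\le\max\{\Gamma^2/\varepsilon,2s\Gamma\}=0.002\,\varepsilon s^2$. This gives $(m+1)\delta/w\le0.0042s^2$.

In both cases $2(m+1)/(Nw)\le0.0007s^2$, because $w\ge\tau$. This proves (5).

*Step 2: the observable.* For $0\le j\le m$, let $a_j=\pi sj/(2m)$ and $|\phi_j\rangle=\cos a_j|0\rangle+\sin a_j|1\rangle$. Let $|\phi_j^\perp\rangle$ be an orthogonal unit vector. For $x\in\{0,1\}^m$ of Hamming weight $j$, put
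$$H_x=t\sum_{l=1}^N|l\rangle\langle l|\otimes\big(2l\,\mathbb 1+|\phi_j^\perp\rangle\langle\phi_j^\perp|\big).$$
Changing one bit changes $H_x$ by $t\sin(\pi s/(2m))\le1$ in norm. Let $O$ and $E$ be given by Lemma 6.1. Since $s\ge\Gamma$, the number of qubits is polynomial in $1/\Gamma$ and $1/\tau$.

We have $t/2\ge1/(4\cdot10^4\Gamma)$. So suppose, for a contradiction, that a private measurement is $(\alpha,\beta)$-accurate with $\alpha<t/2$.

Fix any state $\omega$. The $N$ intervals $S_l=[(2l+1)t-\alpha,(2l+1)t+\alpha]$ are disjoint. Choose $l$ such that $S_l$ has probability at most $1/N$ on input $\omega$. Define an operator $0\le F_j\le\mathbb 1$ on $\mathbb C^2$ by letting $\langle\phi|F_j|\phi\rangle$ be the probability of $S_l$ on input
$$|1^j0^{m-j}\rangle\otimes E(|l\rangle\otimes|\phi\rangle).$$
For $\phi=\phi_i$, call this input state $\xi_{j,i}$ and this probability $r(j,i)$. The choices $\phi_j$ and $\phi_j^\perp$ give eigenvectors of $O$ with eigenvalues $2lt$ and $(2l+1)t$. Accuracy therefore yields
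$$r(j,j)\le\beta,\qquad\langle\phi_j^\perp|F_j|\phi_j^\perp\rangle\ge1-\beta.\tag{6}$$

*Step 3: one swap.* For $j<m$ and any $i,i'$, consider
$$\rho=(1-w)\omega+\frac w2(\xi_{j,i'}+\xi_{j+1,i}),\qquad\sigma=(1-w)\omega+\frac w2(\xi_{j,i}+\xi_{j+1,i'}).$$
These states agree outside qubit $j+1$. Their trace distance is at most $w|\sin(a_i-a_{i'})|\le\tau$. Apply privacy to the event $S_l$. The state $\omega$ contributes at most $(e^\varepsilon-1)/N\le2/N$, so
$$r(j,i')+r(j+1,i)\le e^\varepsilon\big(r(j,i)+r(j+1,i')\big)+2\delta'.\tag{7}$$

*Step 4: reversal.* For a permutation $\nu$ of $\{0,\dots,m\}$, let
$$R(\nu)=\frac1{m+1}\sum_jr(j,\nu(j)).$$
The identity has $R\le\beta$. By (7), a round of disjoint adjacent swaps takes $R$ to at most $e^\varepsilon R+\delta'$. Odd–even transposition sort realises any permutation of $m+1$ items in $m+1$ such rounds [17]. By (5), the reversal $j\mapsto m-j$ satisfies
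$$R_{\rm rev}\le e^{(m+1)\varepsilon}\big(\beta+(m+1)\delta'\big)\le0.021\,e^{2.1}s^2<(0.42s)^2.$$
Thus $\sqrt{R_{\rm rev}}+\sqrt\beta<0.52s$.

On the other hand, expand $\phi_{m-j}$ in the basis $\phi_j,\phi_j^\perp$ and apply $F_j^{1/2}$. By (6) and the triangle inequality,
$$\sqrt{r(j,m-j)}+\sqrt\beta\ge\sqrt{1-\beta}\,|\sin(a_{m-j}-a_j)|\ge\sqrt{1-\beta}\;\frac{s|m-2j|}m.$$
The mean of $(m-2j)^2/m^2$ over $j$ is $(m+2)/(3m)\ge1/3$. Minkowski's inequality now gives
$$\sqrt{R_{\rm rev}}+\sqrt\beta\ge s\sqrt{0.99/3}>0.57s,$$
a contradiction. ∎

Thus the classical logarithms in $1/\beta$ and $1/\delta$ become polynomial factors. A small trace distance helps only through the term $\delta/\tau$, so it gives no worst-case gain under pure privacy.

### 6.2 Mean squared error

Under pure privacy the heavy tails also affect the average error. The *root mean squared error* of a measurement with outcome $Y$ is the largest value of $(\mathbb E|Y-\lambda|^2)^{1/2}$ over eigenvectors of $O$, where $\lambda$ is the eigenvalue. For observables diagonal in the computational basis, Laplace noise achieves $\sqrt2L/\varepsilon$.

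**Theorem 6.2 (Optimal mean squared error).** There are universal constants $c,C>0$ with the following property. Let $\Xi=\Xi_1$, $\tau=1$ and $C/n\le\varepsilon\le1$, and put $W=n^{1/3}\varepsilon^{-2/3}$. Every $n$-qubit observable with $L\le1$ has an $\varepsilon$-DP measurement with root mean squared error at most $17W$. For some such observable, every $\varepsilon$-DP measurement has root mean squared error at least $cW$.

*Proof. Upper bound.* Averaging over Pauli conjugations on one qubit is a contraction, and it changes $O$ by at most $L\le1$. By telescoping, $\|O-2^{-n}\mathrm{Tr}[O]\,\mathbb 1\|\le n$. So the spectrum lies in an interval of length $2n$.

Apply Theorem 4.1 with the bound $L\le1$, $\beta=(\varepsilon n)^{-2/3}$ and $\alpha=13W$, and clip the output to that interval. For $|x|>\alpha$ the noise density is at most $\beta\alpha/x^2$. Since $\beta n=W$, the mean squared error is at most
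$$\alpha^2+\int_{\mathbb R}\min\{x^2,4n^2\}\frac{\beta\alpha}{x^2}dx=\alpha^2+8\beta\alpha n=273W^2<(17W)^2.$$

*Lower bound.* We average over a hypercube, as in Assouad's method. Let $m=\lfloor1/\varepsilon\rfloor$, let $N\ge2$ be an integer, and put $t=m\sqrt N$. On the span of $|0\rangle,\dots,|N\rangle$, define
$$H=\sum_{l=1}^N(N+l)t\,|l\rangle\langle l|,\qquad J_l=|l\rangle\langle0|-|0\rangle\langle l|.$$
Split $x\in\{0,1\}^{Nm}$ into $N$ blocks of length $m$, with Hamming weights $w_1,\dots,w_N$. Put
$$A_x=\frac1{2Nt}\sum_lw_lJ_l,\qquad H_x=e^{A_x}He^{-A_x}.$$
Since $\|H-Nt\,\mathbb 1\|\le Nt$, inequality (1) shows that changing one bit changes $H_x$ by at most $1$. Lemma 6.1 gives an observable on $O(mN^{3/2})$ qubits.

Identify $z\in\{0,1\}^N$ with the string that repeats each of its bits $m$ times. Then $A_z=\gamma\sum_lz_lJ_l$ with $\gamma=1/(2N^{3/2})$, and $\|A_z\|\le1/(2N)$.

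Suppose an $\varepsilon$-DP measurement has root mean squared error $\eta t$ with $\eta\le1/4$. Let $\langle\phi|F_{l,z}|\phi\rangle$ be the probability that $|Y-(N+l)t|<t/2$ on input $|z\rangle\otimes E\phi$. Put $\psi_z=e^{A_z}|0\rangle$ and $a_{l,z}=\|F_{l,z}^{1/2}\psi_z\|$. The vectors $\psi_z$ and $e^{A_z}|l\rangle$ have eigenvalues $0$ and $(N+l)t$ under $H_z$. Markov's inequality gives
$$\sum_la_{l,z}^2\le\frac{\eta^2}{N^2},\qquad\big\|F_{l,z}^{1/2}e^{A_z}|l\rangle\big\|^2\ge1-4\eta^2\ge\frac34.\tag{8}$$

Let $z'$ be $z$ with bit $l$ flipped. Applying privacy $m$ times gives $F_{l,z}\le e\,F_{l,z'}$. Duhamel's formula gives
$$\psi_{z'}-\psi_z=\pm\gamma\int_0^1e^{(1-y)A_z}J_le^{yA_{z'}}|0\rangle\,dy.$$
The integrand is within $y/N$ of $e^{A_z}|l\rangle$. Hence
$$a_{l,z}+\sqrt e\,a_{l,z'}\ge\big\|F_{l,z}^{1/2}(\psi_{z'}-\psi_z)\big\|\ge\gamma\Big(\frac{\sqrt3}2-\frac1{2N}\Big)\ge\frac\gamma2.$$
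Take the norm $(\mathbb E_z\sum_l|\cdot|^2)^{1/2}$, with $z$ uniform. The map $(l,z)\mapsto(l,z')$ is a bijection, so (8) yields
$$(1+\sqrt e)\frac\eta N\ge\frac{\gamma\sqrt N}2=\frac1{4N}.$$
So the error is at least $t/11$ in all cases.

Finally, choose $N=\Theta((\varepsilon n)^{2/3})$ so that at most $n$ qubits are used, and pad with idle qubits. If $C$ is large enough then $N\ge2$, and $t=\Theta(W)$. ∎

We have not optimised the constants. Both lower bounds concern the worst observable with a given $L$, and Theorem 4.3 shows that local observables can do better.

## References

[1] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[2] Q. Geng, W. Ding, R. Guo and S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. AISTATS, 2020.

[3] L. Zhou and M. Ying. Differential privacy in quantum computation. CSF, 2017.

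[4] C. Hirche, C. Rouzé and D. Stilck França. Quantum differential privacy: an information theory perspective. arXiv:2202.10717.

[5] S. Aaronson and G. N. Rothblum. Gentle measurement of quantum states and differential privacy. STOC, 2019.

[6] G. De Palma, M. Marvian, D. Trevisan and S. Lloyd. The quantum Wasserstein distance of order 1. IEEE Trans. Inf. Theory 67, 2021.

[7] A. Angrisani, M. Doosti and E. Kashefi. A unifying framework for differentially private quantum algorithms. arXiv:2307.04733.

[8] T. Nuradha, S. Bhalerao and F. Leditzky. Privacy-utility tradeoffs with quantum local differential privacy. arXiv:2602.10510.

[9] D. Alabi and T. Nuradha. When does quantum differential privacy compose? arXiv:2601.00337.

[10] C. Li, J. Guan and M. Ying. Entanglement-assisted quantum differential privacy. arXiv:2611.25775.

[11] J. Guan and Y. Qin. Parallel composition of quantum differential privacy: the role of measurement restrictions. arXiv:2612.30440.

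[12] K. Nissim, S. Raskhodnikova and A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.

[13] F. Farokhi and H. Sandberg. Ensuring privacy with constrained additive noise by minimizing Fisher information. Automatica 99, 2019.

[14] S. Chen, R. O'Donnell, A. Pelecanos and J. Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686.

[15] I. Arad, T. Kuwahara and Z. Landau. Connecting global and local energy distributions in quantum spin models on a lattice. J. Stat. Mech., 2016.

[16] C. Dwork, G. N. Rothblum and S. Vadhan. Boosting and differential privacy. FOCS, 2010.

[17] A. N. Habermann. Parallel neighbor-sort (or the glory of the induction principle). Technical report, Carnegie Mellon University, 1972.

[18] A. B. Aleksandrov and V. V. Peller. Operator Lipschitz functions. Russian Math. Surveys 71, 2016.

[19] A. R. Calderbank and P. W. Shor. Good quantum error-correcting codes exist. Phys. Rev. A 54, 1996.

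## Appendix A. An operator Lipschitz estimate

The following is an instance of the standard Fourier criterion for operator Lipschitz functions [18].

**Lemma A.1.** Let $h(x)=(x+i)\big((1-x^2)_+\big)^2$. Then $\|h(A)-h(B)\|\le3.5\|A-B\|$ for all Hermitian $A,B$.

*Proof.* The function $h$ has compact support and a Lipschitz derivative. Direct integration gives $\|h'\|_2^2=1024/315$ and $\|h''\|_2^2=1536/35$. By Fourier inversion and (1),
$$\|h(A)-h(B)\|\le\frac{\|A-B\|}{2\pi}\int|s\hat h(s)|\,ds.$$
The Cauchy–Schwarz inequality with weight $16+s^2$ and Plancherel's identity give
$$\frac1{2\pi}\int|s\hat h(s)|\,ds\le\sqrt{\frac{16\|h'\|_2^2+\|h''\|_2^2}8}<\sqrt{12}<3.5.\qquad∎$$

## Appendix B. Observables from error-correcting codes

*Proof of Lemma 6.1.* Let $r=\lceil2B\rceil$. There are stabiliser codes of constant rate and constant relative distance [19]. So some stabiliser code on $O(r+\log D)$ qubits has dimension at least $D$ and distance greater than $2r$. In such a code, every Pauli operator with weight at most $2r$ and zero syndrome acts on the code space as a phase. Let $E$ be an isometry from $\mathbb C^D$ into the code space.

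For each syndrome $z$, choose a Pauli operator $P_z$ of minimum weight $d(z)$ with that syndrome. Put $\chi(z)=(1-d(z)/r)_+$ and define
$$T(H)=\sum_z\chi(z)\,P_zEHE^\dagger P_z,\qquad O=\sum_x|x\rangle\langle x|\otimes T(H_x).$$
The isometries $P_zE$ have orthogonal ranges and $P_0=\mathbb 1$. Hence $\|T(H)\|\le\|H\|$ and $T(H)E=EH$, which gives the stated identity.

It remains to find, for each qubit, a Hermitian $K$ acting trivially on it with $\|O-K\|\le1/2$.

For a qubit $i$ of the register $x$, take $K=(O+X_iOX_i)/2$. This acts trivially on qubit $i$, and $\|O-K\|\le\frac12\max\|H_x-H_{x'}\|\le\frac12$, where $x,x'$ differ in bit $i$.

For a qubit of the code, let $Q$ be a Pauli operator on that qubit, with syndrome $q$. Then $|d(z+q)-d(z)|\le1$. If $\chi(z)\ne0$, the operator $P_{z+q}QP_z$ has zero syndrome and weight at most $2r$. So $QP_zE$ equals $P_{z+q}E$ up to a phase. It follows that
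$$QT(H)Q-T(H)=\sum_z\big(\chi(z+q)-\chi(z)\big)P_zEHE^\dagger P_z,$$
which has norm at most $\|H\|/r$. Thus $\|QOQ-O\|\le B/r\le1/2$. Take $K$ to be the average of $QOQ$ over the four Pauli operators on that qubit. ∎
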